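# Limits of Bayesian Optimal Experimental Design for Seismic Source Inversion with Large Arrays

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how fast the expected information gain about a single earthquake can grow with the number $N_R$ of surface receivers and the number $N_t$ of time samples. The noise level, the time step and a minimal distance between receivers are fixed. Long, Motamed and Tempone base their design method on a Hessian of order $N=N_RN_t$, which corresponds to a gain of $\frac{N_\theta}{2}\log N$ for $N_\theta$ source parameters. We show that the Hessian is $O(N_t)$, however many receivers are used, in every elastic half-space whose coefficients are Lipschitz near the surface and constant near the source. We then solve the design problem asymptotically for a homogeneous half-space of dimension $d=2,3$, with band-pass filtered records and a regular, compactly supported prior that avoids one line of moment tensors. The best gain is $\frac{N_\theta}{2}\log\min\{N_t,N_R^{1/(d-1)}\}+O(1)$, so the best use of $N$ samples yields $\frac{N_\theta}{2d}\log N+O(1)$. We also identify the constant term. For $d=3$, optimal arrays fill a unique star-shaped region at maximal packing density, and its radius is a truncated trigonometric polynomial of degree at most six. Under one further condition on the moment tensor, an equispaced straight array on this half-space gains only $\frac72\log\log\min\{N_R,N_t\}+O(1)$.

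**Keywords:** Bayesian experimental design, Information gain, Laplace approximation, Rayleigh waves, Seismic source inversion, Limit shape

## 1. Introduction

Seismic source inversion recovers the location, origin time, frequency and moment tensor of an earthquake from noisy seismograms. In a Bayesian treatment, a network of receivers is judged by its expected information gain, the mean Kullback–Leibler divergence of the posterior from the prior. The event cannot be repeated. With given instruments, more data can come only from more receivers or longer records.

For an experiment repeated $N$ times, the gain grows like $\frac{N_\theta}{2}\log N$ and is well described by a Laplace approximation [2, 3]. Long, Motamed and Tempone [1] carried this method over to one earthquake, with $N=N_RN_t$ in place of the number of repetitions. Their Assumption A1 bounds the sensitivity of every sample from below. From it they derive a Hessian of order $N$ and an estimation error of order $N^{-1/2}$. The assumption is not checked against the wave equation, which leaves open how much growth elastic waves permit.

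Later work has improved the numerical estimators [4] and has optimized seismic networks of a given size computationally [5, 6]. Two lines of work in electromagnetism are closer to our question. Hüpfl et al. [7] showed that Fisher information in scattering obeys a conservation law, and our first theorem rests on the same idea. Cramér–Rao bounds for large continuous antennas are derived in [8]. In elasticity, the dominance of Rayleigh waves at long range is classical [9, 10], and it suggests the exponents found below. Designs with a bound on their density are also a classical topic [11]. We know of no earlier result that determines the growth of the exact gain over all separated seismic arrays, or the shape of the best ones.

In this paper, we first show that conservation of energy rules out growth of order $N_RN_t$ as separated receivers are added. This holds for a wide class of heterogeneous media, including layered ones. For a homogeneous half-space with filtered records, we then show that the effective number of repetitions is
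$$n=\min\{N_t,\;N_R^{1/(d-1)}\}\le N^{1/d},$$
and we find the optimal arrays. All results on the gain concern its exact value. As a by-product, the Laplace approximation of [1] is justified for these optimal arrays without Assumption A1.

Section 2 sets up the problem. Section 3 states and proves the main results, and Section 4 gives two examples of optimal shapes. Section 5 concludes. Three lemmas are proved in the appendices.

## 2. Experimental Design for a Single Earthquake

In this section, we describe the forward model, the admissible arrays and the design criterion.

### 2.1. The forward problem

Let $d\in\{2,3\}$ and $m=d-1$. Points of the half-space are $X=(x,z)$, with $x\in\mathbb R^m$ and depth $z>0$. The displacement $u$ is at rest in the remote past and solves
$$\nu u_{tt}+Lu=s(t)\,M\nabla\delta(X-X_s),\qquad \sigma(u)e_z=0\ \text{ on } z=0. \tag{1}$$
Here $Lu=-\nabla\cdot\sigma(u)$ and $\sigma(u)=\lambda(\nabla\cdot u)\mathrm{Id}+\mu(\nabla u+\nabla u^\top)$. The source lies at $X_s=(x_s,z_s)$, and $M$ is a real symmetric matrix. With the convention $\hat s(\omega)=\int s(t)e^{i\omega t}dt$, the time function is given by
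$$\hat s(\omega)=\chi(\omega)\exp\big(i\omega t_s-\omega^2/(2\omega_s^2)\big).$$
The unknown $\theta=(x_s,z_s,t_s,\omega_s,M)$ has $N_\theta=7$ components if $d=2$, and $N_\theta=11$ if $d=3$.

The choice $\chi\equiv1$ gives the Gaussian pulse of [1]. We also allow a *band-pass filter*, by which we mean a real, even, nonzero $\chi\in C_c^\infty$ supported in $0<|\omega|<\pi/\Delta t$, where $\Delta t$ is the time step. It models an instrument that removes static offsets and prevents aliasing. Unlike the computations in [1], we truncate neither the half-space nor the pulse.

### 2.2. Arrays and data

Fix $\ell,\Delta t,\sigma_0>0$. An *array* is a finite set $\xi\subset\mathbb R^m$ whose points are at least $\ell$ apart. For example, any set of nodes of a fixed computational grid is an array. Each receiver records at the times $t_j=j\Delta t$, $0\le j<N_t$, and we put $T=N_t\Delta t$. The normalized data are
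$$y=g(\theta)+\epsilon,\qquad g(\theta)=\sigma_0^{-1}\big(u(t_j,x,0;\theta)\big)_{x\in\xi,\ 0\le j<N_t},$$
where $\epsilon$ is a standard Gaussian vector.

It matters that $\ell$ and $\Delta t$ are fixed. Letting them tend to zero with independent noise would amount to repeating the same measurement.

### 2.3. Expected information gain

Let $p$ be the prior density, supported on $\Theta$. The expected information gain $I=I(\xi,N_t)$ is the mutual information between $\theta$ and $y$. The design problem is to find
$$I^*(N_R,N_t)=\sup_{|\xi|\le N_R}I(\xi,N_t).$$
Let $H(\theta)=\nabla g(\theta)^\top\nabla g(\theta)$. This is the leading part of the Hessian, called $H_1$ in [1]. The approximation of $I$ in [1, Theorem 4] is
$$\Phi(H)=\int_\Theta\Big(\tfrac12\log\det H(\theta)-\tfrac{N_\theta}{2}\log(2\pi \mathrm e)-\log p(\theta)\Big)p(\theta)\,d\theta .$$

## 3. Growth of the Expected Information Gain

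In a homogeneous medium, let $c_P>c_S>c_R$ be the pressure, shear and Rayleigh speeds, and put
$$a=(1-c_R^2/c_P^2)^{1/2},\qquad b=(1-c_R^2/c_S^2)^{1/2}.$$
Then $0<b<a<1$, and Rayleigh's equation reads $(1+b^2)^2=4ab$. We use the following assumptions.

- *Assumption B1.* The set $\Theta$ is the closure of a bounded Lipschitz open set. On $\Theta$ we have $z_s,\omega_s>0$, and $p$ is continuous and positive.
- *Assumption B2.* The coefficients $\nu,\lambda,\mu$ are measurable and lie between two positive constants. They are uniformly Lipschitz in a strip below the surface, and constant in a neighborhood of the possible source positions.
- *Assumption B3.* The coefficients are positive constants, and $\chi$ is a band-pass filter. No moment tensor in $\Theta$ lies on the line $\mathbb R\cdot\mathrm{diag}(a^2,\dots,a^2,1)$.

The layered model of [1] satisfies B2 if the source is kept at a positive distance from the interface. The prior of [1] satisfies B1. It also avoids the line in B3, because its off-diagonal moment is never zero.

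The constants $c,C>0$ and the $O(\cdot)$ terms never depend on the array, on $N_R$ or on $N_t$.

### 3.1. Main results

**Theorem 1.** *Under B1 and B2, with or without a filter, every array satisfies*
$$\sup_{\theta\in\Theta}\|H(\theta)\|\le CN_t,\qquad I(\xi,N_t)\le\frac{N_\theta}{2}\log N_t+C.$$

From now on, $n=\min\{N_t,N_R^{1/m}\}$.

**Theorem 2.** *Under B1 and B3,*
$$I^*(N_R,N_t)=\frac{N_\theta}{2}\log n+O(1),\qquad \max_{N_RN_t\le N}I^*(N_R,N_t)=\frac{N_\theta}{2d}\log N+O(1).$$

To describe the constant term, let $e\in\mathbb R^m$ be a unit vector. Integrals $de$ are sums over $e=\pm1$ if $d=2$, and integrals over the azimuth if $d=3$. Put $\kappa=\omega/c_R$, $M_{ee}=(e,0)\cdot M(e,0)$ and $M_{ez}=(e,0)\cdot Me_z$, and define
$$E_P(e)=M_{ee}-a^2M_{zz}-2iaM_{ez},\qquad E_S(e)=\sqrt{ab}\,(M_{ee}-M_{zz})-2iaM_{ez},$$
$$Q(\omega,e)=E_P(e)\exp(-a\kappa z_s)-E_S(e)\exp(-b\kappa z_s).$$
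For $\omega>0$, the amplitude of the Rayleigh wave in the direction $e$ is
$$\mathcal A(\omega,e;\theta)=c_*\,\omega^{d/2}\,\hat s(\omega)\exp(-i\kappa\,e\cdot x_s)\,Q(\omega,e). \tag{2}$$
The constant $c_*>0$ is fixed in Appendix A. It depends only on $d$, the medium, $\Delta t$ and $\sigma_0$.

Write $\langle f,f'\rangle=\mathrm{Re}\int_0^\infty f\,\overline{f'}\,d\omega$. Let $F(e,\theta)$ be the Gram matrix of the $N_\theta$ derivatives $\partial_{\theta_i}\mathcal A(\cdot,e;\theta)$ in this inner product. Let $\rho$ be the largest possible density of receivers: $\rho=1/\ell$ if $d=2$, and $\rho=2/(\sqrt3\,\ell^2)$ if $d=3$. For an integrable *profile* $R(e)\ge0$, define
$$H_R(\theta)=\rho\int R(e)F(e,\theta)\,de,\qquad J(R)=\Phi(H_R)\in[-\infty,\infty).$$
Finally, let
$$\mathcal R(A,B)=\Big\{R:\ 0\le R\le B,\ \ \frac\rho m\int R^m\,de\le A\Big\}.$$

**Theorem 3.** *Assume B1 and B3. Let $n\to\infty$ along a sequence for which $N_R/n^m\to A$ and $c_RT/n\to B$. Here $A,B\in(0,\infty]$, and at least one is necessarily finite.*

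*(a) The optimal gain satisfies*
$$I^*(N_R,N_t)=\frac{N_\theta}{2}\log n+\max_{R\in\mathcal R(A,B)}J(R)+o(1).$$

*(b) If $d=3$, the maximizer $R^*$ is unique. It equals $B$ if $A\ge\pi\rho B^2$. Otherwise $R^*=\min\{B,\psi\}$, where $\psi$ is a positive trigonometric polynomial of degree at most six in the azimuth.*

*(c) If $d=3$, arrays with $|\xi|\le N_R$ satisfy $I^*-I\to0$ if and only if the measures*
$$\pi_n=n^{-2}\sum_{x\in\xi,\ |x|\le c_RT}\delta_{x/n}$$
*converge vaguely to $\rho$ times the area measure on $\Omega^*=\{re:0\le r\le R^*(e)\}$. Suitable pieces of the hexagonal lattice have this property.*

The last theorem concerns Scenario II of [1], an equispaced line of receivers, placed on a three-dimensional half-space.

**Theorem 4.** *Let $d=3$, and assume B1 and B3. Suppose that $E_P((1,0))\ne0$ on $\Theta$, which holds for example if $M_{13}\neq0$ on $\Theta$. Let $N_R$ be odd and $\xi=\{(j\ell,0):j\in\mathbb Z,\ |j|<N_R/2\}$. Then, for $N_R,N_t\ge3$,*
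$$I(\xi,N_t)=\tfrac72\log\log\min\{N_R,N_t\}+O(1).$$
*If $\theta,\theta'\in\Theta$ differ only in $x_{s,2}$, $M_{12}$, $M_{22}$ and $M_{23}$, the Kullback–Leibler divergence between their data distributions stays bounded. These four parameters therefore have no consistent estimator.*

**Remark 1.** The theorems of [1] are conditional on Assumption A1. Estimate (4) below shows that A1 cannot hold with a constant independent of $N_R$. No other assumption can restore the rate $N^{-1/2}$, uniformly in $\theta$, as $N_R\to\infty$. Indeed, by Theorem 1, parameters at distance $cN_t^{-1/2}$ give data distributions at bounded divergence.

**Remark 2.** The proof of Theorem 3 also gives $I-\Phi(H)\to0$ for every asymptotically optimal sequence of arrays. The formula of [1] thus remains accurate for these arrays, although $H$ has order $n$.

### 3.2. Proof of the main results

Fix a compact neighborhood $\Theta'$ of $\Theta$ on which the conditions on $X_s$, $\omega_s$ and $M$ still hold. The symbol $\partial^\alpha$ denotes a derivative in $\theta$ of order $|\alpha|\le2$. All estimates on such derivatives are uniform on $\Theta'$. Put $D(\theta,\theta')=|g(\theta)-g(\theta')|$.

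**Lemma 1.** *Let $\vartheta$ consist of $q$ of the coordinates of $\theta$, and let $\Gamma\ge1$.*

*(i) If $D(\theta,\theta')\le C$ whenever $\theta,\theta'\in\Theta$ and $|\vartheta-\vartheta'|\le c\Gamma^{-1/2}$, then $I\le\frac q2\log\Gamma+O(1)$.*

*(ii) If $D(\theta,\theta')^2\ge c\Gamma|\vartheta-\vartheta'|^2-C$ on $\Theta\times\Theta$, then $I\ge\frac q2\log\Gamma-O(1)$.*

*Proof.* For Gaussian noise, the bounds of Haussler and Opper [12] state that
$$-\mathbb E_\theta\log\int \mathrm e^{-D(\theta,\theta')^2/8}p(\theta')\,d\theta'\ \le\ I\ \le\ -\mathbb E_\theta\log\int \mathrm e^{-D(\theta,\theta')^2/2}p(\theta')\,d\theta'.$$
For (i), partition the range of $\vartheta$ into $O(\Gamma^{q/2})$ cubes of diameter $c\Gamma^{-1/2}$. Restrict the right-hand integral to the cube that contains $\vartheta$. This bounds $I$ by a constant plus the entropy of the index of that cube. For (ii), the left-hand integral is $O(\Gamma^{-q/2})$, because $\vartheta$ has a bounded density. ∎

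**Proof of Theorem 1.** We first remove the singularity of the source. Choose $\eta<\ell/2$ so that the coefficients are Lipschitz on $\{z<\eta\}$ and constant on each ball $B(X_s,\eta)$, and so that these balls lie in $\{z>\eta\}$.

Let $\mathcal K$ be the Kelvin fundamental solution of $L$ for these constant coefficients. Let $\zeta\in C_c^\infty(B(0,\eta))$ equal one near the origin, and put
$$U_0=\zeta\,\big(\mathcal K*M\nabla\delta\big),\qquad U_{i+1}=-\zeta\,\big(\mathcal K*\nu U_i\big).$$
Convolution with $\mathcal K$ gains two local Sobolev derivatives and does not enlarge the singular support. Hence $U_i\in H^{2i-1}$, and $U_i$ is smooth away from the origin. Write
$$u=\sum_{i=0}^2s^{(2i)}(t)\,U_i(X-X_s)+v.$$
Then $v=u$ near the surface, and
$$\nu v_{tt}+Lv=\sum_{i=0}^3s^{(2i)}(t)\,f_i(X-X_s), \tag{3}$$
where
$$f_0=M\nabla\delta-LU_0,\qquad f_i=-\nu U_{i-1}-LU_i\ \ (i=1,2),\qquad f_3=-\nu U_2.$$
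These functions belong to $H^3$, are supported in $B(0,\eta)$ and are linear in $M$. Since $M$ is symmetric, $f_0$ and its derivatives are orthogonal to all infinitesimal rigid motions.

Apply $\partial^\alpha$ or $\partial_t^2\partial^\alpha$ to (3). The forcing becomes a finite sum of terms $\varphi(t)f(X)$, with $\varphi$ a Schwartz function and $f\in L^2(B(X_s,\eta))$. In each term, either $f$ is orthogonal to the rigid motions, or $\varphi$ is the derivative of a Schwartz function $\varphi_1$.

Let $P$ be the square root of the self-adjoint operator $\nu^{-1}L$ on $L^2(\nu\,dX)$ with the traction-free condition. The response to one term is
$$w(t)=\int_{-\infty}^tP^{-1}\sin\big((t-t')P\big)\,\varphi(t')\,dt'\ (f/\nu).$$
In the first case, Korn's inequality on the ball gives $|\int f\cdot h|\le C\|Ph\|$ for all $h$ in the domain of $P$. Thus $f/\nu=Pf'$ with $\|f'\|\le C$, and $\|w(t)\|\le C\|\varphi\|_{L^1}$. In the second case, integration by parts replaces $P^{-1}\sin$ by $\cos$, and $\|w(t)\|\le C\|\varphi_1\|_{L^1}$.

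It follows that $V=\partial^\alpha v$ and $V_{tt}$ are bounded in $L^2$, uniformly in $t$. By the equation, so is $LV$. Since $\|PV\|^2=\int LV\cdot V$, so is the strain $\nabla V+\nabla V^\top$.

Let $B_x^+$ be the half-ball of radius $\eta$ about $(x,0)$. Korn's inequality, the boundary $H^2$ estimate for the traction problem [13, Chapter 4] and the embedding $H^2\subset C^0$ give
$$|V(t,x,0)|^2\le C\int_{B_x^+}\big(|V|^2+|\nabla V+\nabla V^\top|^2+|LV|^2\big).$$
The half-balls about the receivers are disjoint. Therefore
$$\sum_{x\in\xi}|\partial^\alpha u(t,x,0)|^2\le C\qquad\text{for all }t. \tag{4}$$
Summing over the $N_t$ times gives the bound on $H$. Lemma 1(i), with $\vartheta=\theta$, gives the bound on $I$. ∎

The same argument controls distant receivers. Split $s=s_1+s_2$ by a smooth cutoff, with $s_1$ supported in $t\le-T$ and $s_2$ in $t\ge-T-1$. Every Schwartz seminorm of $\partial^\alpha s_1$ is $O(1/T)$, so the field of $s_1$ satisfies (4) with $C/T^2$ on the right. By finite speed of propagation, the field of $s_2$ vanishes for $t\le T$ and $|x|>C_1T$, with a suitable constant $C_1$. Hence
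$$\sum_{0\le j<N_t}\ \sum_{x\in\xi,\ |x|>C_1T}|\partial^\alpha u(t_j,x,0)|^2\le C. \tag{5}$$

For the rest of this section we assume B1 and B3, and we take $C_1>c_R$. Call a profile *nondegenerate* if $R(1),R(-1)>0$ when $d=2$, or if $\int R\,de>0$ when $d=3$. The next three lemmas are proved in Appendices A, B and C.

**Lemma 2.** *There are unit vectors $w(e)\in\mathbb C^d$ such that, for $\omega>0$ and $x=re$,*
$$\frac{\hat u(\omega,x,0)}{\sigma_0\sqrt{\pi\Delta t}}=\mathbf 1_{r\ge1}\,r^{-(m-1)/2}\exp(i\kappa r)\,\mathcal A(\omega,e;\theta)\,w(e)+\mathcal E(\omega,x;\theta). \tag{6}$$
*The remainder vanishes for $\omega\notin\operatorname{supp}\chi$. For every array $\xi$ and every $\omega$,*
$$\sum_{x\in\xi}|\partial^\alpha\mathcal E(\omega,x;\theta)|^2\le C|\xi|^{1/3}.$$
*If $d=3$ and $\xi$ lies on the first coordinate axis, this sum is at most $C$.*

**Lemma 3.** *For each nondegenerate $R$ there is $c(R)>0$ such that, on $\Theta\times\Theta$,*
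$$\int R(e)\,\|\mathcal A(\cdot,e;\theta)-\mathcal A(\cdot,e;\theta')\|^2\,de\ge c(R)\,|\theta-\theta'|^2.$$
*Moreover, $H_R$ is uniformly positive definite on $\Theta$.*

**Lemma 4.** *Let $g_n$ be $C^2$ maps from $\Theta'$ into Euclidean spaces of any dimensions, observed in standard Gaussian noise, with gains $I_n$. Suppose that $|\partial^\alpha g_n|^2\le Cn$ and that $n^{-1}\nabla g_n^\top\nabla g_n\to H_\infty$ uniformly on $\Theta$ as $n\to\infty$. Then*
$$\limsup\Big(I_n-\frac{N_\theta}{2}\log n\Big)\le\Phi(H_\infty).$$
*If also $|g_n(\theta)-g_n(\theta')|^2\ge cn|\theta-\theta'|^2$ on $\Theta\times\Theta$, then the limit exists and equals $\Phi(H_\infty)$.*

These lemmas show that, to leading order, an array acts only through the following measure on directions:
$$\Lambda_\xi=\sum_{x\in\xi,\ 1\le|x|\le c_RT}|x|^{1-m}\,\delta_{x/|x|}.$$

**Lemma 5.** *Arrays with $|\xi|\le N_R$ satisfy $|\partial^\alpha g|^2\le Cn$. If $n\to\infty$ and $\Lambda_\xi/n\to\rho R\,de$ weakly, then $H/n\to H_R$ uniformly, and*
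$$\limsup\Big(I-\frac{N_\theta}{2}\log n\Big)\le J(R).$$
*If $R$ is nondegenerate, the limit exists and equals the finite number $J(R)$.*

*Proof.* Let $g^{\rm R}$ be the part of $g$ that comes from the first term of (6). At a receiver $re$ with $r\ge1$, it consists of the samples of
$$r^{-(m-1)/2}\varphi(t-r/c_R,e;\theta).$$
The functions $\partial^\alpha\varphi(\cdot,e;\theta)$ form a bounded set of Schwartz functions with spectrum in $(-\pi/\Delta t,\pi/\Delta t)$. By Parseval's identity for Fourier series, for every shift $t$,
$$\sum_{j\in\mathbb Z}\varphi(t_j-t,e;\theta)\cdot\varphi(t_j-t,e;\theta')=k(e;\theta,\theta'),$$
where $k(e;\theta,\theta')=\langle\mathcal A(\cdot,e;\theta),\mathcal A(\cdot,e;\theta')\rangle$. For $t=r/c_R$, the sum over $0\le j<N_t$ is therefore
$$k(e;\theta,\theta')\,\mathbf 1_{r\le c_RT}+O\big((1+r)^{-2}+(1+|r-c_RT|)^{-2}\big).$$
A shell of radius $r\ge1$ and unit width contains $O(r^{m-1})$ receivers. Summing over the receivers gives
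$$g^{\rm R}(\theta)\cdot g^{\rm R}(\theta')=\int k(e;\theta,\theta')\,d\Lambda_\xi(e)+O(1). \tag{7}$$
The same holds after up to two derivatives in each of $\theta$ and $\theta'$.

The count in shells shows that $\Lambda_\xi$ has mass $O(T)$. Splitting the receivers at radius $N_R^{1/m}$ shows that the mass is also $O(N_R^{1/m})$. Hence $|\partial^\alpha g^{\rm R}|^2\le Cn$.

At most $Cn^m$ receivers lie in $|x|\le C_1T$. By Lemma 2 and Parseval's identity, they contribute $O(n^{m/3})$ to $|\partial^\alpha(g-g^{\rm R})|^2$. The other receivers contribute $O(1)$, by (5) and by (7) applied to them alone. Since $m\le2$, we obtain $|\partial^\alpha g|^2\le Cn$ and
$$g(\theta)\cdot g(\theta')=\int k(e;\theta,\theta')\,d\Lambda_\xi(e)+O(n^{5/6}),$$
again with derivatives.

Now let $\Lambda_\xi/n\to\rho R\,de$. Then $g(\theta)\cdot g(\theta')/n\to\rho\int Rk\,de$ uniformly on $\Theta'\times\Theta'$, together with the mixed second derivatives. In particular, $H/n\to H_R$. Moreover,
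$$n^{-1}D(\theta,\theta')^2=\rho\int R\,\|\mathcal A(\cdot,e;\theta)-\mathcal A(\cdot,e;\theta')\|^2de+o(1)\,|\theta-\theta'|^2$$
uniformly on $\Theta\times\Theta$. For nearby points, this follows by integrating the mixed derivatives along the segment between them. For the other pairs, uniform convergence suffices. Lemmas 3 and 4 complete the proof. ∎

**Proof of Theorem 2.** The upper bound follows from Lemmas 5 and 1(i).

For the lower bound, take the lattice of density $\rho$ and minimal distance $\ell$, and keep its points in $|x|\le cn$. If $c$ is small and $n$ is large, there are at most $N_R$ such points, and all lie within $c_RT$. Along any sequence with $n\to\infty$, Lemma 5 applies with the constant profile $R=c$. For bounded $n$, it suffices that $I\ge0$.

Finally, $n^d\le N_RN_t$, with equality when $N_R=N_t^m$. The choice $N_t=\lfloor N^{1/d}\rfloor$ gives the second formula. ∎

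**Proof of Theorem 3.** *Step 1: limits of arrays.* We claim that every sequence of arrays with $|\xi|\le N_R$ has a subsequence along which $\Lambda_\xi/n\to\rho R\,de$, with $R\in\mathcal R(A,B)$.

If $d=2$, the two masses of $\Lambda_\xi$ are each at most $\rho c_RT+1$, and their sum is at most $N_R$. The claim follows.

If $d=3$, the measures $\pi_n$ have bounded mass, so a subsequence converges vaguely. Thue's theorem [14] states that a square of side $S$ holds at most $(\rho+o(1))S^2$ points at mutual distances at least $\ell$, as $S\to\infty$. The limit therefore has a density $f\le\rho$. Also $\int f\le A$, and $f=0$ outside the disc of radius $B$.

The receivers with $|x|<\eta n$ or $|x|>n/\eta$ contribute $O(\eta)$ to the mass of $\Lambda_\xi/n$. Vague convergence and polar coordinates thus give
$$\Lambda_\xi/n\to\rho R\,de,\qquad \rho R(e)=\int_0^\infty f(re)\,dr. \tag{8}$$
Clearly $R\le B$. Furthermore,
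$$\int_0^\infty f(re)\,r\,dr-\frac\rho2R(e)^2=\int_0^\infty\big(f(re)-\rho\mathbf 1_{r<R(e)}\big)\big(r-R(e)\big)\,dr\ge0, \tag{9}$$
with equality only if $f(re)=\rho\mathbf 1_{r<R(e)}$ for almost every $r$. Integration in $e$ gives $\frac\rho2\int R^2\le\int f\le A$, which proves the claim.

*Step 2: the variational problem.* The set $\mathcal R(A,B)$ is convex and weakly compact in $L^2(de)$. By Fatou's lemma, $J$ is weakly upper semicontinuous on it. A maximizer $R^*$ therefore exists. Its value is finite, since small constant profiles are admissible.

A degenerate profile has $J=-\infty$. For $d=2$, this is because $t_s$ and $x_s$ enter (2) only through $t_s-e\cdot x_s/c_R$. So $R^*$ is nondegenerate, and $H_{R^*}$ is uniformly positive definite.

Let $d=3$. Differentiating $J$ along segments from $R^*$ shows that $R^*$ maximizes $\int R\psi_0\,de$ over $\mathcal R(A,B)$, where
$$\psi_0(e)=\int_\Theta\operatorname{tr}\big(H_{R^*}(\theta)^{-1}F(e,\theta)\big)\,p(\theta)\,d\theta. \tag{10}$$
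By (2), each first derivative of $\mathcal A$ is the common factor $\exp(-i\kappa e\cdot x_s)$ times a polynomial of degree at most three in $e$. Hence $\psi_0$ is a trigonometric polynomial of degree at most six. It is positive, because $\partial\mathcal A/\partial M_{zz}$ is a nonzero function of $\omega$ for every $e$.

If $A\ge\pi\rho B^2$, the only maximizer of $\int R\psi_0$ is $R\equiv B$. Otherwise, choose $\beta>0$ so that $R_1=\min\{B,\beta\psi_0\}$ satisfies $\frac\rho2\int R_1^2=A$. For each $e$, the number $R_1(e)$ is the unique maximizer of $\beta\psi_0(e)r-r^2/2$ over $0\le r\le B$. Every admissible $R$ therefore satisfies
$$\beta\int\psi_0\,(R-R_1)\le\tfrac12\int(R^2-R_1^2)\le0,$$
and the first inequality is strict unless $R=R_1$. So $R^*=R_1$.

By strict concavity of $\log\det$, all maximizers of $J$ have the same $H_R$. They then have the same $\psi_0$, and so they coincide. This proves (b).

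*Step 3: conclusion.* Step 1 and Lemma 5 give the upper bound in (a).

For the lower bound, define $\Omega^*=\{re:0\le r\le R^*(e)\}$ in either dimension. Take the points of the densest lattice in $(1-\eta_n)n\Omega^*$. If $\eta_n\to0$ slowly enough, there are at most $N_R$ of them, and they lie within $c_RT$. For these arrays $\Lambda_\xi/n\to\rho R^*de$, and Lemma 5 gives (a).

The "if" part of (c) follows from (8) and Lemma 5. Conversely, suppose that $I^*-I\to0$, and let $f$ be the density of a subsequential limit of $\pi_n$. Its profile satisfies $J(R)\ge J(R^*)$, so $R=R^*$. If $A\ge\pi\rho B^2$, then $R\equiv B$ forces $f=\rho$ on the disc of radius $B$. Otherwise $\frac\rho2\int R^2=A\ge\int f$, so equality holds in (9) for almost every $e$. In both cases $f=\rho\mathbf 1_{\Omega^*}$. ∎

**Proof of Theorem 4.** Put $\Gamma=\log\min\{N_R,N_t\}$. The measure $\Lambda_\xi$ gives mass $\Gamma/\ell+O(1)$ to each of the directions $\pm(1,0)$. In these directions, $\mathcal A$ depends only on
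$$\vartheta=(x_{s,1},z_s,t_s,\omega_s,M_{11},M_{13},M_{33}).$$
Up to a constant, it equals the two-dimensional amplitude with the filter $|\omega|^{1/2}\chi(\omega)$. Since $E_P\ne0$, the two-dimensional argument of Appendix B applies on the compact range of $\vartheta$.

The last statement of Lemma 2 gives $|g-g^{\rm R}|\le C$. Together with (7), this yields
$$c\,\Gamma|\vartheta-\vartheta'|^2-C\le D(\theta,\theta')^2\le C\,\Gamma|\vartheta-\vartheta'|^2+C.$$
Lemma 1 with $q=7$ gives the formula for $I$. If $\vartheta=\vartheta'$, the divergence $D^2/2$ is bounded. No test can then separate $\theta$ from $\theta'$ with vanishing error. ∎

## 4. Examples

In this section, we take $d=3$ and show that the optimal shape in Theorem 3 depends on the prior. We write $e=(\cos\phi,\sin\phi)$.

### 4.1. A source of unknown orientation

Suppose that the prior is invariant under rotations of $(x_s,M)$ about the vertical axis. These rotations act on $\theta$ with determinant one, so $J$ is invariant under rotations of the profile. By uniqueness, $\Omega^*$ is the disc of radius $\min\{B,\sqrt{A/(\pi\rho)}\}$.

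### 4.2. A strike-slip source

Suppose that the prior is supported in a sufficiently small neighborhood of a point $\theta_0$ whose only nonzero moments are $M_{12}=M_{21}$. We show that $\Omega^*$ is not a disc centered at the origin when $A<\pi\rho B^2$.

For a constant profile $R$, the function $\operatorname{tr}(H_R^{-1}F(e,\theta_0))$ is proportional to $\sum_i\|f_i(\cdot,e)\|^2$. Here $(f_i)$ is any orthonormal basis, in $L^2(d\omega\,d\phi)$, of the real span of the eleven derivatives of $\mathcal A$. We may drop their common factor $\exp(-i\kappa e\cdot x_s)$.

The six derivatives in $M$ span a rotation-invariant space, which contributes a constant. Project the other five onto its orthogonal complement, and note that $M_{ee}=M_{12}\sin2\phi$.

- The derivatives in $t_s,\omega_s,z_s$ give functions $h_i(\omega)\sin2\phi$. They contribute a positive multiple of $\sin^22\phi$.
- The derivatives in $x_s$ give $h\sin3\phi+\tilde h\sin\phi$ and $\tilde h\cos\phi-h\cos3\phi$, where $\tilde h$ is an orthogonal projection of a function $h(\omega)$. They contribute a positive multiple of $\|h\|^2+\|\tilde h\|^2-2\|\tilde h\|^2\cos4\phi$.

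The coefficient of $\cos4\phi$ is thus negative at $\theta_0$, and by continuity it is negative nearby. If $R^*$ were constant, it would be smaller than $B$ and hence proportional to (10). But (10) would then be nonconstant, a contradiction.

## 5. Conclusion

Separated receivers and recording time do not multiply into a number of repetitions. Under B1 and B2, conservation of energy limits the Hessian to order $N_t$. Under B1 and B3, the exact order for the best arrays is $\min\{N_t,N_R^{1/(d-1)}\}$. The best gain from $N$ samples is then $\frac74\log N+O(1)$ in two dimensions and $\frac{11}{6}\log N+O(1)$ in three. A Hessian of order $N$ would give the coefficients $\frac72$ and $\frac{11}{2}$.

For layered media and for unfiltered records, we have proved only the upper bounds of Theorem 1. We have not treated attenuation, and we give no rate for the $o(1)$ term in Theorem 3.

## Appendix A.

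Here we prove Lemma 2. The plane-wave calculation is classical [9, 10]. What we need in addition is a bound on the remainder that holds for all arrays.

*The surface response.* First let $s$ be an impulse and $\operatorname{Im}\omega>0$. For a horizontal wave vector $k=Ke$, with $K=|k|$, put
$$q_P=(\omega^2/c_P^2-K^2)^{1/2},\qquad q_S=(\omega^2/c_S^2-K^2)^{1/2},\qquad \gamma=\omega^2/c_S^2-2K^2.$$
The roots are taken with positive imaginary part. Let $k_P=(-k,q_P)$ and $k_S=(-k,q_S)$. The plane waves
$$k_P\exp(ik_P\cdot X),\qquad (q_Se,K)\exp(ik_S\cdot X),\qquad (e^\perp,0)\exp(ik_S\cdot X)$$
solve the homogeneous equation and decay with depth. The third occurs only if $d=3$. For these waves $h$, the traction $\sigma(h)e_z$ on $z=0$ is $i\mu\exp(-ik\cdot x)$ times, respectively,
$$(-2Kq_Pe,\gamma),\qquad(\gamma e,2Kq_S),\qquad(q_Se^\perp,0).$$

Write the horizontal Fourier transform of $\hat u(\omega,\cdot,0)$ as $\exp(-ik\cdot x_s)\Psi(k)$, with $\Psi=\mu^{-1}(Ue+U^\perp e^\perp,Z)$. Green's formula gives $\int_{z=0}\sigma(h)e_z\cdot\hat u\,dx=M:\nabla h(X_s)$. For the three waves, this reads
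$$-2Kq_PU+\gamma Z=Y_P,\qquad \gamma U+2Kq_SZ=Y_S,\qquad q_SU^\perp=(e^\perp,0)\cdot Mk_S\exp(iq_Sz_s),$$
where $Y_P=k_P\cdot Mk_P\exp(iq_Pz_s)$ and $Y_S=(q_Se,K)\cdot Mk_S\exp(iq_Sz_s)$. Thus
$$U=\frac{\gamma Y_S-2Kq_SY_P}{\mathcal D},\qquad Z=\frac{\gamma Y_P+2Kq_PY_S}{\mathcal D},\qquad\mathcal D=\gamma^2+4K^2q_Pq_S .$$
The solution of (1) is obtained by letting $\omega$ become real and multiplying by $\hat s(\omega)$. We need only positive $\omega\in\operatorname{supp}\chi$, and all estimates below are uniform on this compact set.

*The Rayleigh pole.* For $K\le\omega/c_P$ we have $\mathcal D>0$, where $\lambda>0$ is used at the endpoint. For $\omega/c_P<K<\omega/c_S$ we have $\operatorname{Im}\mathcal D>0$, and at $K=\omega/c_S$ we have $\mathcal D=\gamma^2>0$. For larger $K$, the only zero is the simple zero $K=\kappa$ [15, Chapter 5], and $|\mathcal D|\ge cK^2$ near infinity. Since $\omega$ approaches the axis from above, the pole becomes $(K^2-\kappa^2-i0)^{-1}$.

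At $K=\kappa$ we have $q_P=ia\kappa$, $q_S=ib\kappa$ and $\gamma=-(1+b^2)\kappa^2$. Rayleigh's equation then gives
$$\gamma Y_P+2Kq_PY_S=-(1+b^2)\,\kappa^4\,Q(\omega,e).$$
The numerator of $U$ is $i\sqrt{b/a}$ times this quantity. So $(K^2-\kappa^2)\Psi$ is smooth near $K=\kappa$, and on that set it equals
$$c_0\,\omega^2\,Q(\omega,e)\,\big(i\sqrt{b/a}\;e,\ 1\big),$$
where $c_0\neq0$ depends only on the medium.

Let $W(k)$ be the polynomial obtained by substituting $e=k/\kappa$ in this expression. Let $\zeta(k)$ be a smooth cutoff equal to one on a large ball, and write
$$\Psi=\frac{\zeta W}{K^2-\kappa^2-i0}+\Psi_1. \tag{11}$$
The function $\Psi_1$ has no pole. Its only unbounded part comes from the factor $1/q_S$ in $U^\perp$. Since $z_s$ is bounded below,
$$\big|\partial^\alpha\big(\exp(-ik\cdot x_s)\Psi_1\big)\big|\le C\exp(-cK)\Big(1+|K^2-\omega^2/c_S^2|^{-1/2}\Big). \tag{12}$$

*The first term of (11).* Its inverse transform is smooth. Up to an error that decays faster than any power of $|x|$, it equals $W(-i\nabla)G$, because $(1-\zeta)W/(K^2-\kappa^2)$ is a smooth symbol. Here
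$$G(x)=\frac{i}{2\kappa}\exp(i\kappa|x|)\quad(m=1),\qquad G(x)=\frac i4H_0^{(1)}(\kappa|x|)\quad(m=2).$$
For every multi-index $\beta$ and large $r$, the standard asymptotics give
$$(-i\nabla)^\beta G(re-x_s)=c_m\,\kappa^{(m-3)/2}\,r^{-(m-1)/2}\exp\big(i\kappa(r-e\cdot x_s)\big)\big((\kappa e)^\beta+O(1/r)\big),$$
with $|c_1|=1/2$ and $|c_2|=(8\pi)^{-1/2}$. This produces the main term of (6), with
$$c_*=\frac{|c_0c_m|\,c_R^{(3-m)/2}\sqrt{1+b/a}}{\sigma_0\sqrt{\pi\Delta t}}.$$
Derivatives in $\theta$ act on $\hat s$, on the coefficients of $W$, or as spatial derivatives of $G$. The error and its derivatives are therefore $O((1+r)^{-(m+1)/2})$. Their squares have a bounded sum over any array.

*The second term of (11).* Let $v$ be the inverse transform of the function estimated in (12). The right side of (12), multiplied by $1+K$, is bounded in $L^{3/2}(\mathbb R^m)$. By the Hausdorff–Young inequality, $v$ is bounded in $W^{1,3}(\mathbb R^m)$. Since $m<3$, Sobolev's embedding on the disjoint balls $B(x,\ell/2)$ gives $\sum_{x\in\xi}|v(x)|^3\le C$. Hölder's inequality then gives $\sum_{x\in\xi}|v(x)|^2\le C|\xi|^{1/3}$.

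If $m=2$, the Fourier transform of $v(\cdot,0)$ is obtained by integrating over $k_2$. By (12), it is at most
$$C\exp(-c|k_1|)\Big(1+\big|\log|k_1^2-\omega^2/c_S^2|\big|\Big).$$
So $v(\cdot,0)$ is bounded in $H^1(\mathbb R)$, and $\sum_{x\in\xi}|v(x)|^2\le C$ for arrays on the axis. ∎

## Appendix B.

Here we prove Lemma 3. Consider the smooth map $\theta\mapsto\mathcal A(\cdot,\cdot\,;\theta)\in L^2(d\omega\,R\,de)$. By compactness, it suffices to show that this map and its differential are injective on $\Theta$.

Put $\tau(e)=t_s-e\cdot x_s/c_R$. On an interval where $\chi\neq0$, division of (2) by $c_*\omega^{d/2}\chi$ leaves
$$\exp\big(i\omega\tau-\omega^2/(2\omega_s^2)\big)\big(E_P\exp(-a\kappa z_s)-E_S\exp(-b\kappa z_s)\big). \tag{13}$$
This is entire in $\omega$ and, for $d=3$, analytic in the azimuth. Since $R$ is nondegenerate, an identity between such functions in $L^2(d\omega\,R\,de)$ extends to all real $\omega$ and all $e$.

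The function $E_P$ vanishes identically only if $M$ lies on the line excluded in B3. For $d=3$, it therefore has finitely many zeros. For $d=2$, it has none, because $E_P(-1)=\overline{E_P(1)}$. We may argue away from the zeros and extend the conclusions by continuity.

Suppose that $\theta$ and $\theta'$ give the same function (13). As $\omega\to-\infty$, the logarithm of its modulus is
$$-\omega^2/(2\omega_s^2)-a\kappa z_s+O(1),$$
because $a>b$ and $z_s>0$. Hence $\omega_s=\omega_s'$ and $z_s=z_s'$. Linear independence of exponentials then shows that $\tau$, $E_P$ and $E_S$ agree for every $e$. The function $\tau$ determines $t_s$ and $x_s$. Since $a^2\ne1$, the pair $(E_P,E_S)$ determines $M_{ee}$, $M_{ez}$ and $M_{zz}$, and hence $M$. So $\theta=\theta'$.

Now suppose that the derivative of (13) in a real direction $\dot\theta$ vanishes. The coefficients of $\exp(-a\kappa z_s)$ and $\exp(-b\kappa z_s)$ are polynomials in $\omega$, so they vanish separately:
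$$\big(\omega^2\dot\omega_s/\omega_s^3+i\omega\dot\tau-a\kappa\dot z_s\big)E_P+\dot E_P=0,$$
$$\big(\omega^2\dot\omega_s/\omega_s^3+i\omega\dot\tau-b\kappa\dot z_s\big)E_S+\dot E_S=0.$$
The first identity gives $\dot\omega_s=\dot\tau=\dot z_s=\dot E_P=0$. The second then gives $\dot E_S=0$. As before, $\dot\theta=0$. ∎

## Appendix C.

Here we prove Lemma 4. The argument is a version of the usual local likelihood expansion [3, 16], arranged to be uniform in the dimension of the data.

First assume the lower bound on $|g_n(\theta)-g_n(\theta')|$. Draw $\theta$ from the prior, and put
$$\Theta_n=\sqrt n\,(\Theta-\theta),\qquad h(v)=g_n(\theta+v/\sqrt n)-g_n(\theta),\qquad G_n=n^{-1/2}\nabla g_n(\theta).$$
The definition of mutual information gives $I_n-\frac{N_\theta}{2}\log n=-\mathbb E\log Z_n$, where
$$Z_n=\int_{\Theta_n}\exp\big(\epsilon\cdot h(v)-\tfrac12|h(v)|^2\big)\,p(\theta+v/\sqrt n)\,dv.$$
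Replace $h(v)$ by $G_nv$, the density by $p(\theta)$, and the domain by $\mathbb R^{N_\theta}$. The result is
$$Z_n^0=p(\theta)\,(2\pi)^{N_\theta/2}\det(G_n^\top G_n)^{-1/2}\exp\big(\tfrac12|\Pi\epsilon|^2\big),$$
where $\Pi$ projects onto the range of $G_n$. We have $-\mathbb E\log Z_n^0\to\Phi(H_\infty)$. It remains to compare $Z_n$ with $Z_n^0$.

*Tails.* Divide $\Theta_n$ into its intersections with unit cubes. Let $Z_{n,i}$ be the contribution of the $i$-th piece, choose a point $v_i$ in it, and put $h_i=h(v_i)$. For large $n$, we have $|h(v)-h_i|\le C$ on this piece. Conditionally on $\theta$, the Cauchy–Schwarz inequality gives
$$\big(\mathbb EZ_{n,i}^{1/2}\big)^2\le\mathbb E\big[Z_{n,i}\,\mathrm e^{-\epsilon\cdot h_i/2}\big]\;\mathbb E\,\mathrm e^{\epsilon\cdot h_i/2}\le C\exp\big(-\tfrac14|h_i|^2+C|h_i|\big)\le C\exp(-c|v_i|^2).$$
The square root is subadditive, so $\mathbb EZ_n^{1/2}\le C$. For the same reason, the contribution of $|v|>r$ tends to zero in probability as $r\to\infty$, uniformly in $n$. Both statements also hold for $Z_n^0$.

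*The central part.* For interior $\theta$ and large $n$, the ball $|v|\le r$ lies in $\Theta_n$, and $|h(v)-G_nv|\le Cr^2/\sqrt n$ on it. The $L^1$ distance between two Gaussian densities with identity covariance is at most the distance between their means. Since $p$ is continuous, the contributions of this ball to $Z_n$ and $Z_n^0$ differ by $o(1)$ in mean. Hence $Z_n-Z_n^0\to0$ in probability. As $Z_n^0\ge c$, also $\log Z_n-\log Z_n^0\to0$ in probability.

*Uniform integrability.* The positive part of $\log Z_n$ is bounded in $L^2$, because $\mathbb EZ_n^{1/2}\le C$. By B1, the set $\Theta_n\cap B(0,1)$ has volume at least $c$. Jensen's inequality on this set gives $\log Z_n\ge-C+\epsilon\cdot\bar h$, where $\bar h$ is the mean of $h$ over the set and $|\bar h|\le C$. So $\log Z_n$ is bounded in $L^2$. The same is true of $\log Z_n^0$, since $|\Pi\epsilon|^2$ has a $\chi^2$ distribution with $N_\theta$ degrees of freedom. Therefore $\mathbb E\log Z_n-\mathbb E\log Z_n^0\to0$, which proves the second statement.

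For the first statement, append the observation $\sqrt{\eta n}\,\theta+\epsilon'$ to the data, with $\eta>0$ and independent standard Gaussian noise $\epsilon'$. This can only increase the gain, and the enlarged map satisfies the lower bound. The upper limit is thus at most $\Phi(H_\infty+\eta\,\mathrm{Id})$. Let $\eta\downarrow0$ and use monotone convergence. ∎
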